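\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\dH}{\mathrm{d_H}}
\newcommand{\dB}{\mathrm{d_B}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}

\title{Quantum Query Complexity of Distinguishing\\ Many Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belovs showed that telling apart two known probability distributions takes a number of quantum queries inversely proportional to their Hellinger distance.
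We extend this theorem to arbitrary sets of distributions.
Up to an absolute constant factor, the complexity of every function of a distribution is the value of a semidefinite program whose variables are indexed by histograms of samples.
The same value governs string oracles and state-generating oracles with garbage, and we prove the conjectured equivalence of these models.

As an application, identifying one of $M$ distributions at pairwise Hellinger distance at least $\eps$ takes $\Theta\bigl(\eps^{-2}\log(1+\eps\sqrt M)\bigr)$ queries in the worst case, for all $M\ge2$ and $\eps\le1/2$.
\end{abstract}

\section{Introduction}

Most statistical problems involve more than two hypotheses.
However, the basic tight result on quantum algorithms with access to a probability distribution is about exactly two.
Belovs~\cite{Bel19} proved that distinguishing $p$ from $q$ costs $\Theta(1/\dH(p,q))$ quantum queries, against $\Theta(1/\dH(p,q)^2)$ classical samples, where $\dH$ is the Hellinger distance.
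In this paper we remove the restriction on the number of hypotheses.

\paragraph{Models.}
Four kinds of access are considered in~\cite{Bel19}.
The algorithm may query (i) a string with symbol frequencies $p$, or (ii) a string of independent samples from $p$.
Alternatively, it may run a unitary that prepares $\sum_a\sqrt{p_a}\ket a$, either (iii) cleanly, or (iv) with an unknown garbage state attached to each $\ket a$.
The last model is also known as purified access~\cite{GL20}, or as having the source code~\cite{KO23,CKO25}.

Model (iii) is known to differ from the others.
Belovs conjectured that the remaining three are equivalent, and there is a similar conjecture in~\cite{GL20}.
We prove this in Section~\ref{sec:models}.
The missing direction is an exact simulation of model (ii) in model (iv), with two oracle calls per query.

\paragraph{Distinguishing Many Probability Distributions.}
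Let $D$ be any set of distributions, and suppose we have to compute a label $f(p)$ of the input $p\in D$.
Our main result, Theorem~\ref{thm:main}, is that this takes $\Theta(\Adv(f))$ queries in models (i), (ii) and (iv).
Here $\Adv(f)$ is the value of a semidefinite program whose only data are the labels and the numbers $\sqrt{p_a}$.
Neither strings nor garbage states appear in it.
For two distributions it evaluates to $\Theta(1/\dH(p,q))$.
This gives, in the form of a maximisation problem, the characterisation of distribution oracles that was asked for in~\cite{Bel19}.
Appendix~\ref{app:mixed} extends it to density operators.

We then derive explicit bounds.
Theorem~\ref{thm:profile} bounds the cost of identifying the input in terms of the pairwise Hellinger distances in $D$, and shows that the bound is attained for every list of distances (at most $1/2$) from one hypothesis to the others.
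For $M$ distributions at pairwise distance at least $\eps$, the worst-case complexity is
\[
\Theta\biggl(\frac{\log(1+\eps\sqrt M)}{\eps^2}\biggr).
\]
This is $\Theta(\sqrt M/\eps)$ as long as $M\le\eps^{-2}$.
For $M\ge\eps^{-3}$ it matches the $O(\eps^{-2}\log M)$ samples used by classical maximum likelihood.
Thus the quadratic speed-up, which holds for every pair of distributions, can disappear completely with polynomially many of them.

Let us mention the closest later work.
Kothari and O'Donnell~\cite{KO23} gave an optimal mean estimator, from which the upper bound for two distributions also follows.
Liu and Wang~\cite{LW26} prove small-error lower bounds for composite hypotheses inside one-parameter families.
General lower bounds come from simulating queries by quadratically many samples~\cite{TWZ25} and from moment matching~\cite{KMSS26}.
These methods do not characterise the complexity of an arbitrary problem.
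Quek, Canonne and Rebentrost~\cite{QCR20} speed up selection among many hypotheses, but their saving is in the time needed to process classical samples.

\paragraph{Techniques.}
We start from the adversary bound for unitary oracles~\cite{Bel15}.
It applies to model (iv), but its matrices are indexed by oracles, that is, by all possible choices of the garbage.
We show that it suffices to remember how many copies of each garbage state have been created.
An adversary matrix then becomes a family of $D\times D$ matrices, one for each histogram, which changes slowly when a sample is added.
This resembles the dual learning graphs of Belovs and Rosmanis~\cite{BR14}, where the variables are indexed by sets of queried positions.

The simulation between the models uses Zhandry's idea of recording queries~\cite{Zha19}, in the version for product distributions found in~\cite{HM23}.
Our observation is that an oracle of model (iv) performs the required change of basis, so that the distribution need not be known.

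\section{Preliminaries}

All distributions live on a finite alphabet $A$.
For a distribution $p$, let $\mu_p=\sum_a\sqrt{p_a}\,e_a$.
The Hellinger distance is given by
\[
\dH(p,q)^2=\tfrac12\|\mu_p-\mu_q\|^2=1-\langle\mu_p,\mu_q\rangle .
\]
We write $\bE_p\,c=\sum_ap_ac_a$ for $c\in\mathbb R^A$.
A \emph{histogram} is a vector $m\in\mathbb Z_{\ge0}^A$.
Its size is $|m|=\sum_am_a$, and $m+a$ is obtained by increasing $m_a$ by one.
The norm of a matrix is its spectral norm, and $^*$ denotes the adjoint.

Algorithms may apply the oracle, its inverse and their controlled versions, and they may err with probability $1/3$.
Only queries are counted.
All constants hidden in asymptotic notation are absolute.

\subsection{Adversary Bound for Unitary Oracles}

We use the following result as a black box.

\begin{thm}[{\cite[Proposition 5, Theorem 11 and Section 6.2]{Bel15}}]
\label{thm:unitary}
Let $(O_x)_{x\in X}$ be a finite family of unitaries on a common space, let $f$ be a function on $X$, and put $\mathbf O=\bigoplus_xO_x$.
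The query complexity of computing $f(x)$ with oracle $O_x$ is, up to a constant factor, the supremum of $\|\Gamma\|$ over Hermitian $X\times X$ matrices $\Gamma$ such that $\Gamma[x,y]=0$ whenever $f(x)=f(y)$, and
\begin{equation}
\label{eqn:commutator}
\|(\Gamma\otimes I)\mathbf O-\mathbf O(\Gamma\otimes I)\|\le1 .
\end{equation}
\end{thm}

In~\cite{Bel15}, $\Gamma$ is any complex matrix satisfying~\eqref{eqn:commutator}, and the entries with $f(x)=f(y)$ are erased in the objective only.
The two versions agree within a factor of 4.
Indeed, erasing these entries subtracts a block-diagonal part, which at most doubles the commutator.
Also, $\Gamma^*$ and $\Gamma$ have commutators of equal norm with a unitary, so one can pass to the Hermitian or the anti-Hermitian part.

\section{Models}
\label{sec:models}

We keep the numbering of~\cite{Bel19}.
Identify $A$ with a cyclic group, so that a string $x\in A^n$ is queried by $\ket i\ket b\mapsto\ket i\ket{b+x_i}$.

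\begin{itemize}
\item[(i)] The input is a string in which each $a$ occurs exactly $np_a$ times.
The algorithm has to succeed on all such strings.
This model is defined only if all $np_a$ are integers.
\item[(ii)] The input is a string of $n$ independent samples from $p$.
The error probability is averaged over the string.
\item[(iii)] The input is a unitary $O$ with $Oe_0=\mu_p$.
\item[(iv)] The input is a unitary $O$ with $Oe_0=\psi=\sum_a\sqrt{p_a}\,e_a\otimes\psi_a$, where the $\psi_a$ are unit vectors in a garbage space $\cG$.
\end{itemize}

In (iv), the oracle acts on $\bC e_0\oplus(\bC^A\otimes\cG)$, and (iii) is the special case of trivial garbage.
The algorithm knows $\cG$ and has to succeed for every admissible $O$.
The complexity is the worst case over finite-dimensional $\cG$.

The next proposition applies to every task in which the set of correct classical outputs is determined by $p$.
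Part (a) is the new one.
The reductions in (b) and (c) are those of~\cite{Bel19}, with the errors made explicit.

\begin{prp}
\label{prp:models}
Suppose that a task is solved with $T$ queries and error $\eta$ in one of the models.
\begin{itemize}
\item[(a)] If the model is (ii), with any $n$, then the task is solved in model (iv) with $2T$ queries and error $\eta$.
In fact, the output distribution is the same.
\item[(b)] If the model is (iv), then the task is solved with $T$ queries in model (i) with error $\eta$, and in model (ii) with error $\eta+O(T\sqrt{|A|/n})$.
\item[(c)] If the model is (i), then the task is solved in model (ii) with $T$ queries and error $\eta+O(T^3/n)$.
\end{itemize}
Hence models (i), (ii) and (iv) are equivalent when $n$ is large.
\end{prp}

\begin{proof}
For (a), add $n$ cells to the algorithm, each a copy of the space on which $O$ acts.
Let $C_i$ add the $A$-register of cell $i$ to the answer register, doing nothing if the cell contains $e_0$.
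Initialise the cells to
\[
\psi^{\otimes n}=\sum_{x\in A^n}\sqrt{p_{x_1}\cdots p_{x_n}}\ \bigotimes_i(e_{x_i}\otimes\psi_{x_i}),
\]
and replace the string oracle by $C=\sum_i\ket i\langle i|\otimes C_i$.
The tensor products in this sum are orthonormal.
The unitary $C$ leaves each of them intact and performs the query to the corresponding $x$.
Hence the output is distributed exactly as in model (ii).

Now change the basis of the cells by $(O^*)^{\otimes n}$.
This affects neither the other gates nor the final measurement.
The cells now start in $e_0^{\otimes n}$.
Since $C_i$ touches only cell $i$, the unitary $C$ becomes
\[
\sum_i\ket i\langle i|\otimes O_i^*C_iO_i ,
\]
where $O_i$ is $O$ applied to cell $i$.
Using swaps controlled on $i$, this takes two oracle calls.
The same holds for inverse and controlled queries.

For (b), one query to $x$ prepares $\hat\psi=n^{-1/2}\sum_i\ket{x_i}\ket i$.
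This is an oracle of model (iv) for the frequency vector $\hat p$ of $x$, which settles model (i).
In model (ii), let $\psi$ be the state with the same garbage as $\hat\psi$, but with $p$ in place of $\hat p$ (the garbage is arbitrary where $\hat p_a=0$).
Composing our oracle with the plane rotation that takes $\hat\psi$ to $\psi$ gives an oracle for $p$ at distance $\|\mu_p-\mu_{\hat p}\|$ from it.
So the error grows by $O(T\|\mu_p-\mu_{\hat p}\|)$, and
\[
\bE\|\mu_p-\mu_{\hat p}\|^2\le\sum_{a:\,p_a>0}\frac{\bE(\hat p_a-p_a)^2}{p_a}\le\frac{|A|}n .
\]

For (c), fix a string $y$ with frequencies $p$, and let $x_i=y_{\sigma(i)}$.
A random permutation $\sigma$ produces an input of model (i), and a random function $\sigma$ produces model (ii).
With $2T$ queries to $\sigma$, the two can be distinguished only with advantage $O(T^3/n)$~\cite{Zha15}.
\end{proof}

\section{Distinguishing Arbitrary Sets of Distributions}
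\label{sec:main}

\begin{defn}
\label{defn:adv}
Let $D$ be a finite set of distributions and $f$ a function on $D$.
Consider a family of Hermitian $D\times D$ matrices $\Gamma_m$, one for each histogram $m$, with $\Gamma_m[p,q]=0$ whenever $f(p)=f(q)$.
Define $(D\times A)\times D$ matrices $\nabla_m$ by
\begin{equation}
\label{eqn:nabla}
\nabla_m[(p,a),q]=\sqrt{q_a}\;\Gamma_{m+a}[p,q]-\sqrt{p_a}\;\Gamma_m[p,q].
\end{equation}
The family is \emph{feasible} if $\|\nabla_m\|\le1$ for all $m$.
We let $\Adv(f)$ be the supremum of $\|\Gamma_0\|$ over feasible families, where $0$ is the empty histogram.
\end{defn}

Padding with zeroes shows that $\Adv$ cannot increase when $f$ is restricted to a subset.
For infinite $D$, we define $\Adv(f)$ as the supremum over finite restrictions.

\begin{thm}
\label{thm:main}
Let $D$ be any set of distributions on $A$, and let $f$ be a non-constant function from $D$ to a finite set.
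The quantum query complexity of $f$ in model (iv) is
\[
\Theta(\Adv(f)).
\]
The same is true in model (ii), and in model (i) whenever it is defined, provided that $n\ge C\bigl(\Adv(f)^3+|A|\Adv(f)^2\bigr)$ for a suitable absolute constant $C$.
\end{thm}

The proof is organised as follows.
In Section~\ref{sec:hellinger} we relate $\Adv(f)$ to the Hellinger distance, which shows in particular that it is finite for finite $D$.
Sections~\ref{sec:upper} and~\ref{sec:lower} contain the two bounds in model (iv).
The upper bound passes to the string models by Proposition~\ref{prp:models}(b), after a constant number of repetitions.
The lower bound passes to model (ii) by part (a).
Finally, by parts (c) and (a), an algorithm with $T\le\Adv(f)$ queries in model (i) gives one with $2T$ queries and error at most $0.4$ in model (iv), so $T=\Omega(\Adv(f))$.

It is convenient to use the isometry $S\colon e_p\mapsto e_p\otimes\mu_p$ and the diagonal matrices $S_a=\mathrm{diag}(\sqrt{p_a})_{p\in D}$.
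In this notation,
\begin{equation}
\label{eqn:nablaS}
\nabla_m=\Bigl(\bigoplus_a\Gamma_{m+a}\Bigr)S-S\Gamma_m=\sum_a(\Gamma_{m+a}S_a-S_a\Gamma_m)\otimes e_a .
\end{equation}

\subsection{Relation to Hellinger Distance}
\label{sec:hellinger}

In this subsection $D$ is finite.
Eliminating $\Gamma_{0+a}[p,q]$ from two instances of~\eqref{eqn:nabla}, and using that the matrices are Hermitian, we get
\begin{equation}
\label{eqn:eliminate}
(q_a-p_a)\,\Gamma_0[p,q]=\sqrt{p_a}\;\nabla_0[(p,a),q]-\sqrt{q_a}\;\overline{\nabla_0[(q,a),p]} .
\end{equation}
This is the dual counterpart of the identity that removes the garbage in the algorithm of~\cite{Bel19}.

\begin{lem}
\label{lem:pairwise}
We have
\[
\max_{f(p)\ne f(q)}\frac1{\sqrt2\,\dH(p,q)}\ \le\ \Adv(f)\ \le\ \max_{p\in D}\biggl(\sum_{q:\,f(q)\ne f(p)}\frac2{\dH(p,q)^2}\biggr)^{1/2}.
\]
\end{lem}

\begin{proof}
For the first inequality, restrict to $\{p,q\}$, and let both off-diagonal entries of every $\Gamma_m$ be $1/\|\mu_p-\mu_q\|$.
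Then the two columns of $\nabla_m$ are orthonormal.

For the second, take a feasible family and put $b_{pq}=\bigl(\sum_a|\nabla_0[(p,a),q]|^2\bigr)^{1/2}$.
The columns of $\nabla_0$ have norm at most 1, so $\sum_pb_{pq}^2\le1$ for every $q$.
Dividing~\eqref{eqn:eliminate} by $\sqrt{p_a}+\sqrt{q_a}$, where it is non-zero, and taking the Euclidean norm over $a$ gives
\begin{equation}
\label{eqn:entry}
\sqrt2\,\dH(p,q)\,|\Gamma_0[p,q]|\le b_{pq}+b_{qp}.
\end{equation}
Thus, for a unit vector $u$, with all sums over ordered pairs with $f(p)\ne f(q)$,
\[
|u^*\Gamma_0u|\le\sqrt2\sum\frac{|u_p|\,|u_q|\,b_{pq}}{\dH(p,q)}
\le\biggl(\sum\frac{2|u_p|^2}{\dH(p,q)^2}\biggr)^{1/2}\Bigl(\sum|u_q|^2b_{pq}^2\Bigr)^{1/2}.
\]
The last factor is at most 1.
\end{proof}

For $D=\{p,q\}$ the two bounds differ by a factor of 2, so Theorem~\ref{thm:main} contains the $\Theta(1/\dH(p,q))$ bound of~\cite{Bel19} in these models.
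Next we check that finitely many histograms suffice, so that $\Adv(f)$ is approximated by an ordinary semidefinite program.

\begin{lem}
\label{lem:truncate}
Every feasible family satisfies $\|\Gamma_m\|\le\Adv(f)$ for all $m$.
If $K\ge\Adv(f)$ is an integer, then requiring $\Gamma_m=0$ for $|m|\ge K$ decreases the supremum by a factor of at most 2.
\end{lem}

\begin{proof}
For a fixed $m$, the shifted family $(\Gamma_{m+m'})_{m'}$ is feasible, which gives the first statement.
For the second, multiply $\Gamma_m$ by $\theta_{|m|}$, where $\theta_k=\frac12\max\{0,1-k/K\}$.
With $k=|m|$, the matrix $\nabla_m$ becomes $\theta_{k+1}\nabla_m+(\theta_{k+1}-\theta_k)S\Gamma_m$.
Its norm is at most $\frac12+\frac{\Adv(f)}{2K}\le1$.
\end{proof}

\subsection{Upper Bound in Model (iv)}
\label{sec:upper}

\begin{clm}
\label{clm:upper}
In model (iv), $f$ can be computed with $O(\Adv(f))$ queries.
\end{clm}

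\begin{proof}
First consider a finite family $(O_x)_{x\in X}$ of oracles.
Let $X_p\subseteq X$ index those that encode $p$.
Restricting $D$, we may assume that all $X_p$ are non-empty.
For $x\in X_p$, write $O_xe_0=\psi_x=\sum_a\sqrt{p_a}\,e_a\otimes\psi_{x,a}$.
Let $\Gamma$ be as in Theorem~\ref{thm:unitary}.
We construct a feasible family with $\|\Gamma_0\|=\|\Gamma\|$.

Define the isometry $\Psi\colon e_x\mapsto e_x\otimes\psi_x$, and let
\begin{equation}
\label{eqn:E}
E=(\Gamma\otimes I)\Psi-\Psi\Gamma .
\end{equation}
This is the commutator in~\eqref{eqn:commutator} restricted to $\bC^X\otimes e_0$, so $\|E\|\le1$.

Take an eigenvector of $\Gamma$ whose eigenvalue has absolute value $\|\Gamma\|$.
Choose $u\in\bC^X$ so that, on each $X_p$, the vector $u$ has norm 1 and the eigenvector is a multiple of $u$.
Put $\psi_x^{m}=\bigotimes_a\psi_{x,a}^{\otimes m_a}$, and define isometries
\[
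V_m\colon e_p\mapsto\sum_{x\in X_p}u_x\,e_x\otimes\psi_x^m,
\qquad
W_m\colon e_p\otimes e_a\mapsto\sum_{x\in X_p}u_x\,e_x\otimes(e_a\otimes\psi_{x,a})\otimes\psi_x^m .
\]
Let $\Gamma_m=V_m^*(\Gamma\otimes I)V_m$, that is,
\[
\Gamma_m[p,q]=\sum_{x\in X_p,\;y\in X_q}\overline{u_x}\,u_y\,\Gamma[x,y]\prod_a\langle\psi_{x,a},\psi_{y,a}\rangle^{m_a}.
\]
These matrices are Hermitian and vanish where $f(p)=f(q)$.
The eigenvector lies in the range of $V_0$, hence $\|\Gamma_0\|=\|\Gamma\|$.
Evaluating on basis vectors gives
\[
W_m^*(\Gamma\otimes I)W_m=\bigoplus_a\Gamma_{m+a},\qquad
(\Psi\otimes I)V_m=W_mS,\qquad
(\Psi^*\otimes I)W_m=V_mS^*,
\]
where the last identity uses $\langle\psi_x,e_a\otimes\psi_{x,a}\rangle=\sqrt{p_a}$.
Therefore
\[
W_m^*(E\otimes I)V_m=W_m^*(\Gamma\otimes I)W_mS-SV_m^*(\Gamma\otimes I)V_m=\nabla_m ,
\]
and $\|\nabla_m\|\le1$.
Thus $\|\Gamma\|\le\Adv(f)$.
By Theorem~\ref{thm:unitary}, there is $T=O(\Adv(f))$ such that every finite family of oracles admits a $T$-query algorithm.

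It remains to find one algorithm for all oracles with a given $\cG$.
At every step, the state of a $T$-query algorithm is a vector-valued polynomial of degree at most $T$ in the entries of $O$ and $O^*$.
So the states that can occur span a space whose dimension is bounded in terms of $T$, $|A|$ and $\dim\cG$, and the workspace may be taken to have bounded dimension.
Such algorithms form a compact set, and success on a given oracle is a closed condition.
Any finitely many of these conditions can be met together, hence all of them can.
\end{proof}

\subsection{Lower Bound in Model (iv)}
\label{sec:lower}

\begin{clm}
\label{clm:lower}
In model (iv), computing $f$ requires $\Omega(\Adv(f))$ queries.
\end{clm}

\begin{proof}
We may assume that $D$ is finite.
Let $K=\lceil\Adv(f)\rceil$.
By Lemma~\ref{lem:truncate}, there is a feasible family with $\|\Gamma_0\|\ge\Adv(f)/3$, with $\|\Gamma_m\|\le K$ for all $m$, and with $\Gamma_m=0$ for $|m|\ge K$.

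We use vectors of signs as garbage.
Let $N=4K^3$, $J=A\times\{1,\dots,N\}$ and $X=D\times\{\pm1\}^J$.
For $x=(p,z)\in X$, put
\[
\psi_x=\frac1{\sqrt N}\sum_{(a,i)\in J}\sqrt{p_a}\,z_{a,i}\,e_a\otimes e_i,
\qquad
O_x=I-(e_0-\psi_x)(e_0-\psi_x)^* .
\]
The reflection $O_x$ maps $e_0$ to $\psi_x$, so it is an oracle for $p$.

For $\nu\subseteq J$, let $\chi_\nu$ be the unit vector proportional to the function $z\mapsto\prod_{(a,i)\in\nu}z_{a,i}$.
These vectors form an orthonormal basis.
Let $m(\nu)$ be the histogram of the first coordinates of the elements of $\nu$, and define
\[
\Gamma=\sum_{\nu\subseteq J}\Gamma_{m(\nu)}\otimes\chi_\nu\chi_\nu^* .
\]
This matrix is Hermitian, has the zeroes required in Theorem~\ref{thm:unitary}, and satisfies $\|\Gamma\|\ge\|\Gamma_0\|$.

Define $\Psi$ and $E$ as in~\eqref{eqn:E}.
Multiplication by $z_{a,i}$ maps $\chi_\nu$ to $\chi_{\nu'}$, where $\nu'=\nu\mathbin\triangle\{(a,i)\}$.
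Hence, for a unit vector $v\in\bC^D$,
\[
E(v\otimes\chi_\nu)=\frac1{\sqrt N}\sum_{(a,i)\in J}\bigl(\Gamma_{m(\nu')}S_a-S_a\Gamma_{m(\nu)}\bigr)v\otimes\chi_{\nu'}\otimes e_a\otimes e_i .
\]
Since $\nu'$ and $(a,i)$ determine $\nu$, different $\nu$ have orthogonal images, and we can treat them separately.
If $|\nu|>K$, all terms vanish.
Otherwise, by~\eqref{eqn:nablaS}, the terms with $(a,i)\notin\nu$ contribute at most $\|\nabla_{m(\nu)}v\|^2\le1$ to the squared norm.
The other terms contribute at most $K(2K)^2/N=1$.
Thus $\|E\|\le\sqrt2$.

Finally, $\mathbf O=I-\Xi\,\Xi^*$, where $\Xi=I\otimes e_0-\Psi$ has norm $\sqrt2$.
As $(\Gamma\otimes I)\Xi-\Xi\Gamma=-E$, the commutator in~\eqref{eqn:commutator} equals $E\,\Xi^*-\Xi E^*$ and has norm at most 4.
Theorem~\ref{thm:unitary}, applied to $\Gamma/4$, proves the claim.
\end{proof}

\section{Explicit Bounds}
\label{sec:explicit}

Throughout this section, the strings in models (i) and (ii) are assumed to be long enough.
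For a finite set $D$ of at least two distributions, let $\Lambda(D)$ be the least $t>0$ such that
\begin{equation}
\label{eqn:Lambda}
\sum_{q\in D\setminus\{p\}}\frac{e^{-t\,\dH(p,q)^2}}{\dH(p,q)^2}\le t^2\qquad\text{for all }p\in D .
\end{equation}
Each summand decreases with $t$ and with the distance.
Since $\dH\le1$, we have $\Lambda(D)>1/2$.

\begin{thm}
\label{thm:profile}
In all four models, the input $p\in D$ can be identified with $O(\Lambda(D))$ queries.

Conversely, for any $\eps_1,\dots,\eps_\ell\in(0,1/2]$ there is a set $D=\{p,q^1,\dots,q^\ell\}$ with $\dH(p,q^j)=\eps_j$, for which even deciding whether the input is $p$ requires $\Omega(\Lambda(D))$ queries.
This holds in models (ii) and (iv), and in model (i) if all $\eps_j^2$ are rational.
\end{thm}

\begin{cor}
\label{cor:M}
Let $M\ge2$ and $0<\eps\le1/2$.
In models (i), (ii) and (iv), the worst-case complexity of identifying one of $M$ distributions at pairwise Hellinger distance at least $\eps$ is $\Theta\bigl(\eps^{-2}\log(1+\eps\sqrt M)\bigr)$.
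\end{cor}

\begin{proof}
For such a set, $\Lambda(D)$ is at most the root of $t^2=(M-1)e^{-t\eps^2}/\eps^2$.
The set constructed in Section~\ref{sec:profileLower} with all $\eps_j=\eps$ is of this kind and attains equality.
(For model (i), increase $\eps$ slightly if $\eps^2$ is irrational.)
With $x=t\eps^2/2$, the equation reads $xe^x=\eps\sqrt{M-1}/2$, so $x=\Theta(\log(1+\eps\sqrt M))$.
\end{proof}

We prove the two halves of Theorem~\ref{thm:profile} in the next two subsections.
By Proposition~\ref{prp:models}, it suffices to work in model (iv).
After that, we evaluate $\Adv$ for two convex sets.

\subsection{Upper Bound for Identification}

Let $T=\Lambda(D)$, and let $p$ be the input.
Draw $k=\lceil2T\rceil$ classical samples.
Consider $q\ne p$, and write $d=\dH(p,q)$.
By Markov's inequality for the square root of the likelihood ratio, the probability that the samples are at least as likely under $q$ as under $p$ is at most
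\[
(1-d^2)^k\le e^{-2Td^2}\le\frac{e^{-Td^2}}{Td^2}.
\]
By~\eqref{eqn:Lambda}, the expected number of such $q$ is at most $T$.
Let $L$ consist of the $\lceil10T\rceil$ most likely distributions, or of all of $D$ if there are fewer.
Then $p\in L$ with probability at least $9/10$.

Now fix $r\in L$, and consider the sum of $\dH(r,q)^{-2}$ over $q\in L\setminus\{r\}$.
The terms with $\dH(r,q)^2\le1/T$ add up to at most $eT^2$ by~\eqref{eqn:Lambda}.
There are at most $10T$ other terms, each at most $T$.
By Lemma~\ref{lem:pairwise}, the identity function on $L$ has $\Adv=O(T)$.
So Theorem~\ref{thm:main} identifies the input within $L$, with error $1/10$, using $O(T)$ further queries.

\subsection{Lower Bound for Identification}
\label{sec:profileLower}

Let $A=\{0,1\}^\ell$.
Under $p$, the bits of $a\in A$ are independent, and $\Pr[a_j=0]=(1-\eps_j^2)^2$.
Let $q^j$ be $p$ conditioned on $a_j=0$.
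Under $p$, the likelihood ratios
\[
r_j(a)=\frac{q^j_a}{p_a}=\frac{1_{a_j=0}}{(1-\eps_j^2)^2}
\]
are independent.
They have mean 1 and variance $(1-\eps_j^2)^{-2}-1\le4\eps_j^2$, and $\sqrt{r_j}\le4/3$.

We have $\dH(p,q^j)=\eps_j$, and $\dH(q^i,q^j)^2=1-(1-\eps_i^2)(1-\eps_j^2)\ge\eps_j^2$ for $i\ne j$.
Hence the sum in~\eqref{eqn:Lambda} is largest at $p$, and $T=\Lambda(D)$ satisfies $\sum_j\eps_j^{-2}e^{-T\eps_j^2}=T^2$.
If $T<4$, it is enough to note that one query is necessary.
Otherwise, let $K=\lfloor T/4\rfloor$.

Define vectors $v_m\in\mathbb R^\ell$ by
\[
v_m[j]=\frac{(1-\eps_j^2)^K}{\eps_j}\prod_ar_j(a)^{m_a/2},
\]
with $0^0=1$.
Thus $v_{m+a}[j]=\sqrt{r_j(a)}\,v_m[j]$, and $v_m[j]\le1/\eps_j$ for $|m|\le K$.
For $|m|<K$, let $F_m$ be $v_m$ scaled down to length $\min\{\|v_m\|,K-|m|\}$.
For $|m|\ge K$, let $F_m=0$.
Put
\[
\Gamma_m[p,q^j]=\Gamma_m[q^j,p]=F_m[j],
\]
and let all other entries be zero.
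Since $1-\eps_j^2\ge e^{-2\eps_j^2}$, we have $\|v_0\|^2\ge\sum_j\eps_j^{-2}e^{-4K\eps_j^2}\ge T^2$.
Therefore $\|\Gamma_0\|=\|F_0\|=K$.
We show that $\|\nabla_m\|\le6$ for all $m$.
This gives $\Adv\ge K/6$, and the lower bound follows from Theorem~\ref{thm:main}.

If $|m|\ge K$ or $v_m=0$, then $\nabla_m=0$.
Otherwise, put
\[
R=K-|m|,\qquad s=\|v_m\|,\qquad s_a=\|v_{m+a}\|,\qquad\lambda=\min\{1,R/s\},
\]
so that $F_m=\lambda v_m$.
Consider the vectors $B_a=F_{m+a}-\lambda v_{m+a}$, whose entries are
\[
B_a[j]=F_{m+a}[j]-\sqrt{r_j(a)}\,F_m[j].
\]
The number $\min\{s_a,R\}$ lies between $\lambda s=\min\{s,R\}$ and $\lambda s_a=\min\{s_a,Rs_a/s\}$.
Consequently,
\[
\|B_a\|=\bigl|\min\{s_a,R-1\}-\lambda s_a\bigr|\le1+|s_a-s| .
\]
As $s_a^2=\sum_jr_j(a)\,v_m[j]^2$, independence of the $r_j$ gives
\[
\sum_ap_a(s_a-s)^2\le\frac1{s^2}\sum_ap_a(s_a^2-s^2)^2\le\frac1{s^2}\sum_j4\eps_j^2\,v_m[j]^4\le4 .
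\]
By the triangle inequality, $\sum_ap_a\|B_a\|^2\le9$.

The non-zero part of $\nabla_m$ consists of two blocks that share no rows or columns.
The first is the column $p$.
Its entry in row $(q^j,a)$ is $\sqrt{p_a}\,B_a[j]$, so its norm is at most 3.
The second is formed by the entries
\[
\nabla_m[(p,a),q^j]=\sqrt{p_a\,r_j(a)}\;B_a[j]+\sqrt{p_a}\,\bigl(r_j(a)-1\bigr)F_m[j].
\]
The first summand gives a matrix of Frobenius norm at most $\frac43\cdot3=4$.
The second gives a matrix with orthogonal columns of norms at most $2\eps_jF_m[j]\le2$.
Hence $\|\nabla_m\|\le6$, which finishes the proof of Theorem~\ref{thm:profile}.

Note that in model (iii) this decision problem takes only $O(1/\min_j\eps_j)$ queries, by amplifying the component orthogonal to $\mu_p$.
So, unlike for two distributions, the lower bound does not extend to that model.

\subsection{Two Convex Sets}

The theorem of~\cite{Bel19} remains true if each of the two distributions is replaced by a convex set.
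This is a quantum analogue of a classical result of Le Cam~\cite{LeC73}, and the use of a minimax theorem follows the classical argument.
The upper bound can also be obtained by running the mean estimator of~\cite{KO23} on the statistic $c$ below.

\begin{prp}
Let $P$ and $Q$ be convex sets of distributions, and suppose that $\delta=\inf_{p\in P,\,q\in Q}\dH(p,q)$ is positive.
In all four models, distinguishing $P$ from $Q$ takes $\Theta(1/\delta)$ queries.
\end{prp}

\begin{proof}
The lower bound is that of~\cite{Bel19} for a nearly closest pair.
For the upper bound, we may take $P$ and $Q$ closed, and we show that $\Adv\le2/\delta$.
The expression
\[
\bigl(2\bE_p\,c-\bE_p\,c^2\bigr)+\bigl(-2\bE_q\,c-\bE_q\,c^2\bigr)
\]
is concave in $c\in[-1,1]^A$ and affine in $(p,q)$.
Its maximum over $c$ is $\sum_a(p_a-q_a)^2/(p_a+q_a)\ge2\delta^2$.
By the minimax theorem, a single $c$ makes it at least $2\delta^2$ on all of $P\times Q$.
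Hence there is a threshold $z$ such that $x_p=\bE_p\,c-z$ and $y_q=z-\bE_q\,c$ satisfy
\[
2x_p\ge\delta^2+\bE_p\,c^2\quad(p\in P),\qquad 2y_q\ge\delta^2+\bE_q\,c^2\quad(q\in Q).
\]

Take a feasible family on a finite subset of $P\cup Q$, and let $G=\sum_ac_aS_a\otimes e_a$.
Summing~\eqref{eqn:eliminate} with weights $-c_a$ gives $(x_p+y_q)\Gamma_0[p,q]=(\nabla_0^*G-G^*\nabla_0)[p,q]$.
Let $u$ and $v$ be unit vectors supported on $P$ and $Q$, respectively, and put $u_t[p]=e^{-tx_p}u[p]$ and $v_t[q]=e^{-ty_q}v[q]$.
Then
\[
|u^*\Gamma_0v|=\biggl|\int_0^\infty u_t^*(\nabla_0^*G-G^*\nabla_0)v_t\,dt\biggr|
\le\int_0^\infty\bigl(\|u_t\|\,\|Gv_t\|+\|Gu_t\|\,\|v_t\|\bigr)\,dt .
\]
We have
\[
\int_0^\infty\|u_t\|^2dt=\sum_p\frac{|u[p]|^2}{2x_p}\le\frac1{\delta^2},
\qquad
\int_0^\infty\|Gu_t\|^2dt=\sum_p\frac{|u[p]|^2\,\bE_p\,c^2}{2x_p}\le1,
\]
and likewise for $v_t$.
By the Cauchy--Schwarz inequality, $\|\Gamma_0\|\le2/\delta$.
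\end{proof}

\section{Summary and Future Work}

We characterised the quantum query complexity of every function of a probability distribution, and showed that it is the same for string oracles and for oracles with garbage.
For identification, we found the optimal worst-case dependence on the number of hypotheses and their Hellinger distances, with no logarithmic loss.

Several questions remain.
Our algorithms come from semidefinite duality, and we make no claim about their running time.
The quantity $\Lambda(D)$ is attained for every list of distances in Theorem~\ref{thm:profile}, but, unlike $\Adv$, it is not claimed to be tight for every set $D$.
Finally, our hard instances use an exponentially large alphabet, and it would be interesting to determine the worst case as a function of $M$, $\eps$ and $|A|$ together.

\appendix

\section{Density Operators}
\label{app:mixed}

Let $D$ be a finite set of density operators on $\cH=\bC^d$, and let $\cR=\bC^d$.
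Denote by $s_\rho\in\cH\otimes\cR$ the purification whose matrix of coefficients is $\sqrt\rho$.
With purified access~\cite{GL20}, the oracle prepares $(I\otimes U)s_\rho$ for an unknown isometry $U\colon\cR\to\cG$.

Histograms are now replaced by copies of $\cR$.
Let $S\colon e_\rho\mapsto e_\rho\otimes s_\rho$, acting as the identity on any copies of $\cR$ already present.
For $k\ge0$, consider Hermitian operators $\Gamma_k$ on $\bC^D\otimes\cR^{\otimes k}$ that commute with permutations of the $k$ copies, and whose $(\rho,\sigma)$ blocks vanish when $f(\rho)=f(\sigma)$.
Call them feasible if all the operators
\[
\nabla_k=(\Gamma_{k+1}\otimes I_\cH)S-S\Gamma_k
\]
have norm at most 1, and let $\Adv(f)$ be the supremum of $\|\Gamma_0\|$.
We normalise the Bures distance by $\dB(\rho,\sigma)^2=1-\|\sqrt\rho\sqrt\sigma\|_{\mathrm{tr}}$.

\begin{thm}
With purified access, the query complexity of a non-constant $f$ is $\Theta(\Adv(f))$.
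Moreover, the upper bound of Lemma~\ref{lem:pairwise} holds with $\dB$ in place of $\dH$.
\end{thm}

In particular, one of $M$ states at pairwise Bures distance at least $\eps$ can be identified with $O(\sqrt M/\eps)$ queries.
For $\eps\le1/2$ and $M\le\eps^{-2}$ this is optimal by Corollary~\ref{cor:M}, because copying $a$ turns an oracle of model (iv) into purified access to $\mathrm{diag}(p)$.

\begin{proof}
We go through the four steps of Section~\ref{sec:main}.

\emph{Distance bound.}
Let $\gamma=\Gamma_0[\rho,\sigma]$, and let $G$ be the transpose of the $(\rho,\sigma)$ block of $\Gamma_1$.
Viewed as $d\times d$ matrices, the $(\rho,\sigma)$ and $(\sigma,\rho)$ blocks of $\nabla_0$ are $Y=\sqrt\sigma\,G-\gamma\sqrt\rho$ and $Z=\sqrt\rho\,G^*-\bar\gamma\sqrt\sigma$.
Hence
\[
\gamma(\sigma-\rho)=Y\sqrt\rho-\sqrt\sigma\,Z^*.
\]
By~\cite{FC95}, there is a projective measurement $(\Pi_a)$ whose outcome distributions $p$ and $q$ on $\rho$ and $\sigma$ satisfy $\dH(p,q)=\dB(\rho,\sigma)$.
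Taking the trace against $\Pi_a$ gives
\[
|\gamma|\,|q_a-p_a|\le\sqrt{p_a}\,\|\Pi_aY\|_{\mathrm F}+\sqrt{q_a}\,\|\Pi_aZ\|_{\mathrm F}.
\]
This yields~\eqref{eqn:entry} with $b_{\rho\sigma}=\|Y\|_{\mathrm F}$ and $b_{\sigma\rho}=\|Z\|_{\mathrm F}$, and the rest of that proof is unchanged.

\emph{Truncation.}
Write an eigenvector of $\Gamma_k$ with eigenvalue $\pm\|\Gamma_k\|$ as $\sum_\rho\alpha_\rho\,e_\rho\otimes w_\rho$, with unit vectors $w_\rho$.
Let $V\colon e_\rho\mapsto e_\rho\otimes w_\rho$, acting as the identity on further copies of $\cR$.
Both $V$ and $V^*$ commute with $S$, so the family $(V^*\Gamma_{k+l}V)_{l\ge0}$ is feasible.
Hence $\|\Gamma_k\|\le\Adv(f)$, and the cut-off from Lemma~\ref{lem:truncate} applies.

\emph{Upper bound.}
In the proof of Claim~\ref{clm:upper}, write $\psi_x=(I\otimes U_x)s_\rho$, and use the isometries
\[
V_k\colon e_\rho\otimes w\mapsto\sum_{x\in X_\rho}u_x\,e_x\otimes U_x^{\otimes k}w .
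\]
They satisfy $(\Psi\otimes I)V_k=(V_{k+1}\otimes I_\cH)S$ and $(\Psi^*\otimes I)(V_{k+1}\otimes I_\cH)=V_kS^*$.
The operators $\Gamma_k=V_k^*(\Gamma\otimes I)V_k$ commute with permutations, and $\nabla_k=(V_{k+1}\otimes I_\cH)^*(E\otimes I)V_k$ has norm at most 1.
Again $\|\Gamma_0\|=\|\Gamma\|$.

\emph{Lower bound.}
Choose $K$, $N$ and a truncated family as in Claim~\ref{clm:lower}.
Let $\mathcal W$ consist of the $d^2$ Weyl operators on $\cR$, each taken with both signs.
We use the reflections that prepare $(I\otimes U)s_\rho$, where
\[
U=\frac1{\sqrt N}\sum_{i=1}^Ng_i\otimes e_i,\qquad g_1,\dots,g_N\in\mathcal W.
\]
For the uniform measure on $\mathcal W$, the functions $g\mapsto\sqrt d\,g[b,c]$ are orthonormal and have mean zero.
Identify their span $\cM$ with $\cR\otimes\bC^d$ by sending this function to $e_c\otimes e_b$.
The vector-valued function $g\mapsto gw$ then becomes $w\otimes\omega$, where $\omega=d^{-1/2}\sum_be_b\otimes e_b$ is a fixed unit vector.

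Split $L^2(\mathcal W)$ into the constants, $\cM$, and the orthogonal complement of both.
This splits $\bC^D\otimes L^2(\mathcal W)^{\otimes N}$ into summands.
On a summand with $k$ factors $\cM$ and constants elsewhere, let $\Gamma$ act as $\Gamma_k\otimes I$.
The order of the factors is irrelevant, by permutation invariance.
On all other summands, let $\Gamma$ be zero.

We have $E=N^{-1/2}\sum_iE_i\otimes e_i$, where $E_i$ is defined as in~\eqref{eqn:E} from the states $(I\otimes g_i)s_\rho$.
In particular, $\|E_i\|\le2K$.
Let $P_i$ project onto the functions that do not depend on $g_i$.
On each summand in the range of $P_i$, the operator $E_i$ is either zero or equals some $\nabla_k\otimes I$ tensored with $\omega$.
Different such summands have orthogonal images, so $\|E_iP_i\|\le1$.

Every $E_i$ vanishes on the summands with more than $K$ non-constant factors.
A unit vector $v$ orthogonal to those summands satisfies $\sum_i\|(I-P_i)v\|^2\le K$.
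Therefore $\|E\|\le1+2K\sqrt{K/N}=2$.
As in Claim~\ref{clm:lower}, the commutator in~\eqref{eqn:commutator} has norm at most $2\sqrt2\,\|E\|$, and Theorem~\ref{thm:unitary} completes the proof.
\end{proof}

\end{document}
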